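# Sharp Thresholds for Model-Agnostic Watermark Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore (2026) showed that the Gumbel watermark is detectable in $n$ tokens once an entropy-like quantity accumulates to order $\sqrt{n\log n}$. We prove that no sequential scheme with a model-agnostic detector can remove the logarithm, and we find the exact constant for large vocabularies. A one-line change to Gumbel sampling attains it, whereas the Gumbel scheme needs $4/\pi$ times as many tokens. A Kraft-type inequality decides which entropy-like quantities admit a guarantee without the logarithm. Finally, for weak signals in any symmetric i.i.d. model, no scheme is more than twice as efficient as the Gumbel scheme, and the factor two is sharp.

## 1 Introduction

A language model over the tokens $\Sigma=\{1,\dots,d\}$, $d\ge2$, maps each prefix $A_1,\dots,A_{t-1}$ to a next-token distribution $P_t\in\Delta(\Sigma)$. We adopt the sequential framework of Lattimore (2026). The model owner holds secret i.i.d. keys $U_1,\dots,U_n$ and draws $A_t$ from $\kappa(\cdot\mid U_t,P_t)$. The probability kernel $\kappa$ must be free of distortion:
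$$\mathbb E[\kappa(\cdot\mid U_1,p)]=p\qquad\text{for all }p\in\Delta(\Sigma).\tag{1}$$
A *scheme* is a key distribution together with such a kernel. In the Gumbel scheme of Aaronson (2022), a key is a vector $(E_a)_{a\in\Sigma}$ of independent standard exponentials, and the output minimises $E_a/p(a)$.

**Detection.** A detector is a function $T\in\{0,1\}$ of $(U_t,A_t)_{t=1}^n$. It sees the whole key but does not know the language model. Under a null law $\mathbb P_0$ the text is independent of the keys, and under $\mathbb P_1$ it is generated by the scheme. Deterministic text cannot be watermarked, so a guarantee has to say how much randomness suffices.

**Definition 1.** Fix $\delta\in(0,1/2)$. For a function $G:\Delta(\Sigma)\to[0,\infty)$, the *threshold* $g_\kappa(G)$ is the infimum of those $g$ for which some detector satisfies
$$\mathbb P_0(T=1)\le\delta\qquad\text{and}\qquad\mathbb P_1\Big(\sum_{t=1}^nG(P_t)\ge g\text{ and }T=0\Big)\le\delta$$
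for every null law and every language model. Let $g_\star(G)=\inf_\kappa g_\kappa(G)$.

**Entropy-like quantities.** Put $\epsilon=\log(1/\delta)/n$. Lattimore (2026) introduced
$$G_\epsilon(p)=\sum_{a:\,p(a)\le\epsilon}\frac{p(a)(1-p(a))}{\sqrt\epsilon}+\sum_{a:\,p(a)>\epsilon}\sqrt{p(a)(1-p(a))}.$$
We also consider a general family. Write $p_{(1)}\ge\dots\ge p_{(d)}$ for the sorted masses of $p$. Given a nonzero nondecreasing function $\phi:(0,1/2]\to[0,\infty)$, let
$$G^\phi_\epsilon(p)=\sum_{j\ge2}p_{(j)}\frac{\phi(p_{(j)}\vee\epsilon)}{p_{(j)}\vee\epsilon},\qquad\|\phi\|^2=\sum_{k\ge1}2^k\phi(2^{-k})^2 .$$

**Contribution.** Lattimore's power law detector succeeds when $\sum_tG_\epsilon(P_t)\ge C\sqrt{n\log(n)\log(1/\delta)}$. The accompanying lower bound has no factor $\log n$. The paper leaves this gap open, suggesting that the factor is probably real for that particular detector. We determine how far the guarantee can be improved when both the detector and the scheme may change. Let $z$ be the $(1-\delta)$-quantile of the standard Gaussian.

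1. *The logarithm is necessary, and the Gumbel scheme misses the optimal constant.* If $n\to\infty$ and $d\to\infty$ at any relative rate, then by Theorems 3 and 7,
$$g_\star(G_\epsilon)\sim2z\sqrt{n\log n},\qquad g_{\rm Gum}(G_\epsilon)\sim\frac2{\sqrt\pi}\cdot2z\sqrt{n\log n}.$$
The first threshold is attained by an explicit scheme (Algorithm 1).

2. *A Kraft-type inequality.* The same theorems show that $g_\star(G_\epsilon^\phi)=O(\sqrt n)$ if and only if $\|\phi\|<\infty$. In that case the threshold is $z\|\phi\|\sqrt n$ up to universal constants.

3. *The most any scheme can gain is a factor two.* In every symmetric i.i.d. model, the Pitman efficiency of the Gumbel scheme relative to any other scheme is at least $1/2$. This constant is sharp (Theorem 10).

**Related work.** The closest work is Lattimore (2026). From it we borrow the symmetric model, the truncated inverse square root score, the monotone coupling in Lemma 4, and the use of an independent copy of $P$ to bound a $\chi^2$-divergence. The main new step in the lower bound is to compare the emitted token with the most likely one, which avoids losing a constant.

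Guarantees requiring total entropy of order $\sqrt n$ go back to Aaronson (2022) and Christ et al. (2024). Li et al. (2025a) find minimax additive scores for the Gumbel scheme when $\max_aP_t(a)$ is bounded away from one. Li et al. (2025b) locate its detection boundary when the watermarked fraction and $1-\max_aP_t(a)$ decay polynomially. Analogous boundaries are known for maximal coupling (Xie et al., 2025) and textGrain (Bhattacharyya and Bonnerjee, 2026). Those results concern particular schemes at a single entropy scale, while our hard instance mixes about $\log n$ scales and applies to all schemes.

Tsur et al. (2025) combine heavy-tailed scores with optimal transport to watermark low-entropy text, which is close in spirit to our change of sampler. Theorem 10 is a worst-case efficiency bound in the tradition of Hodges and Lehmann (1956).

**Notation.** The level $\delta$ is fixed. In Sections 3 and 4, limits are taken as $n\to\infty$ along an arbitrary sequence of vocabulary sizes $d=d_n$. We write $\beta(p)=1-p_{(1)}$, and $E$ denotes a standard exponential variable. The norm of $L^2(0,\infty)$ is $\|\cdot\|_2$. Finally,
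$$J(x,y)=\frac{xy}{x+y-xy},\qquad J(0,0)=0 .$$

## 2 Deadline watermarking

Gumbel sampling is a race in which token $a$ finishes at time $E_a/p(a)$. A rare token may win because it was fast or because the favourite was slow. The second reason is nearly useless to a detector that does not know which token was the favourite. We therefore give the favourite a deterministic finishing time.

> **Algorithm 1: deadline watermarking (one token)**
>
> 1. **args:** distribution $p$ and key $(E_a)_{a\in\Sigma}$
> 2. let $a_\star$ be the first maximiser of $p$ and $\beta=1-p(a_\star)$
> 3. if $\beta=0$: return $a_\star$
> 4. let $D=-\log(1-\beta)/\beta$ and let $a$ minimise $E_a/p(a)$ over $a\ne a_\star$
> 5. if $E_a/p(a)\le D$: return $a$, else return $a_\star$

We abbreviate the Gumbel and deadline schemes by Gum and DL. For either one, let $A$ be the output and $X=E_A$. The *drift* of a bounded nonincreasing score $s:[0,\infty)\to[0,\infty)$ is
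$$m_s(p)=\mathbb E[s(X)]-\mathbb E[s(E)].$$
The Gumbel part of the next lemma is known (Fernandez et al., 2023).

**Lemma 2.** *Both schemes satisfy (1), and in both $X$ has a continuous law that is stochastically dominated by that of $E$. Let $Y$ have density $e^{-y}$ for Gum and $e^{-\beta y}\mathbf 1(y\le D)$ for DL. Then $Y$ is also dominated by $E$, and*
$$m_s(p)\ge\sum_{j\ge2}p_{(j)}\big(\mathbb E[s(p_{(j)}Y)]-\mathbb E[s(E)]\big),\tag{2}$$
*where each summand is nonnegative.*

*Proof.* Assume $\beta>0$, since otherwise $X$ is standard exponential and the sum vanishes. In an exponential race with total rate $r$, a token of rate $p(a)$ wins at time $y$ with density $p(a)e^{-ry}$.

For Gum we have $r=1$. Hence $A\sim p$, and given $A=a$ the variable $X$ has the law of $p(a)Y$.

For DL we have $r=\beta$ and $\int_0^De^{-\beta y}dy=1$. Hence the same conclusions hold for every $a\ne a_\star$. The event $A=a_\star$ does not involve $E_{a_\star}$, so given that event $X$ is standard exponential.

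Since $e^{-\beta y}\ge e^{-y}$, the variable $Y$ is dominated by $E$. All claims follow by conditioning on $A$. ∎

## 3 Additive detection

Our detectors add up the scores $s(X_t)$, where $X_t$ is the coordinate of the $t$-th key indexed by $A_t$. Define $\gamma_{\rm DL}=1$ and $\gamma_{\rm Gum}=\sqrt\pi/2$.

**Theorem 3.** *(a) For $\kappa\in\{{\rm DL},{\rm Gum}\}$,*
$$g_\kappa(G_\epsilon)\le\Big(\frac{2z}{\gamma_\kappa}+o(1)\Big)\sqrt{n\log n}.$$
*(b) If $\|\phi\|<\infty$, then $g_{\rm Gum}(G^\phi_\epsilon)\le45z\|\phi\|\sqrt n$ for all large $n$.*

The first lemma converts drift into a threshold without losing a constant. The second bounds the drift of a slightly modified power law.

**Lemma 4.** *Let $\kappa\in\{{\rm DL},{\rm Gum}\}$. Suppose that the scores $s=s_n$ and the numbers $\sigma=\sigma_n>0$ satisfy $\operatorname{Var}s(E)\le\sigma^2$ and $0<s(0)=o(\sigma\sqrt n)$. Then $g_\kappa(m_s)\le(2z+o(1))\sigma\sqrt n$.*

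*Proof.* Rescale so that $\sigma\sqrt n=1$, and put $r=\sqrt{s(0)}\to0$. Fix $c>0$. The detector returns $1$ when
$$\sum_{t=1}^n\big(s(X_t)-\mathbb E[s(E)]\big)\ge z+c.\tag{3}$$

**Step 1: The null.** Under $\mathbb P_0$ the $X_t$ are i.i.d. standard exponentials. By the Lindeberg–Feller theorem, every subsequential limit in law of the sum in (3) is a centred Gaussian of variance at most one. So there is a $\delta'<\delta$ such that, for large $n$, the sum is at least $z+c$ with probability at most $\delta'$. The same bound holds for the probability that it is at most $-(z+c)$.

**Step 2: The alternative.** Let $H_t$ be the conditional distribution function of $X_t$ given the past, and let $\tilde X_t=-\log(1-H_t(X_t))$. By Lemma 2, the $\tilde X_t$ are i.i.d. standard exponentials and $\tilde X_t\ge X_t$. Hence $W_t=s(X_t)-s(\tilde X_t)$ lies in $[0,r^2]$ and has conditional mean $m_s(P_t)$.

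We have $e^{-W_t/r}\le1-(1-r)W_t/r$, so successive conditioning gives
$$\mathbb E_1\exp\Big(\frac1r\sum_{t=1}^n\big((1-r)m_s(P_t)-W_t\big)\Big)\le1 .$$
Apply Markov's inequality to this bound, and apply Step 1 to $(\tilde X_t)$. Outside an event of probability at most $\delta'+e^{-c/(2r)}$, the sum in (3) is at least
$$(1-r)\sum_{t=1}^nm_s(P_t)-\frac c2-(z+c).$$
For large $n$ the exceptional probability is below $\delta$, and the display is at least $z+c$ whenever $\sum_tm_s(P_t)\ge2z+3c$. None of the estimates depends on the language model, and $c$ was arbitrary. ∎

**Lemma 5.** *Let $K\ge22$, $\epsilon\le1/2$ and*
$$s(x)=\min\Big(\frac1{\sqrt x},\frac K{\sqrt\epsilon}\Big)+Ke^{-x}.\tag{4}$$
*For $\kappa\in\{{\rm DL},{\rm Gum}\}$ and every $p$, we have $m_s(p)\ge(\gamma_\kappa-3/K)G_\epsilon(p)-\sqrt\epsilon$.*

*Proof.* Let $\beta=\beta(p)$ and $\Gamma=\sum_{j\ge2}p_{(j)}/\sqrt{p_{(j)}\vee\epsilon}$. The favourite contributes at most $\sqrt\beta$ to $G_\epsilon(p)$, and the other tokens contribute at most $\Gamma$. Splitting those tokens at mass $\epsilon$ gives $\beta\le\sqrt\epsilon\,\Gamma+\Gamma^2$. Therefore
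$$G_\epsilon(p)\le\Gamma+\sqrt\beta\le2\Gamma+\sqrt\epsilon/2.\tag{5}$$

For Gum, $\mathbb E[Y^{-1/2}]=\sqrt\pi$. For DL we have $D\ge1$, so
$$\mathbb E[Y^{-1/2}]\ge\int_0^1(1-\beta y)y^{-1/2}dy=2-2\beta/3.$$
The density of $Y$ is at most one, so truncating $Y^{-1/2}$ at $K$ lowers its mean by at most $1/K$. For $q\in(0,1/2]$ it follows that
$$\mathbb E\min\Big(\frac1{\sqrt{qY}},\frac K{\sqrt\epsilon}\Big)\ge\frac{\mathbb E\min(Y^{-1/2},K)}{\sqrt{q\vee\epsilon}}\ge\frac{2\gamma_\kappa-2\beta/3-1/K}{\sqrt{q\vee\epsilon}}.$$
Also $\mathbb E[e^{-qY}]\ge1/(1+q)\ge2/3$ and $\mathbb E[s(E)]\le\sqrt\pi+K/2$. Since $K/6-\sqrt\pi\ge K/12$, inequality (2) yields
$$m_s(p)\ge\Big(2\gamma_\kappa-\frac{2\beta}3-\frac1K\Big)\Gamma+\frac{K\beta}{12}.$$
The coefficient of $\Gamma$ is at least one. If $\sqrt\beta\ge12/K$, then $m_s(p)\ge\Gamma+\sqrt\beta\ge G_\epsilon(p)$. Otherwise $2\beta/3\le96/K^2\le5/K$, so $m_s(p)\ge(\gamma_\kappa-3/K)\,2\Gamma$, and (5) gives the claim. ∎

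*Proof of Theorem 3.* (a) Use the score (4) with $K=(\log n)^{1/4}$. The standard deviation of $s(E)$ is at most
$$\sigma=\sqrt{2+\log(K^2/\epsilon)}+K\sim\sqrt{\log n},$$
and $s(0)=O(K\sqrt n)=o(\sigma\sqrt n)$. By Lemma 5,
$$g_\kappa(G_\epsilon)\le\frac{g_\kappa(m_s)+n\sqrt\epsilon}{\gamma_\kappa-3/K}.$$
Now apply Lemma 4, noting that $n\sqrt\epsilon=O(\sqrt n)$.

(b) Let $w_k=2^{k/2}\phi(2^{-k})$, so that $\sum_kw_k^2=\|\phi\|^2$. Take
$$s(x)=\sum_{k\ge1:\,2^{-k}\ge\epsilon}2^{k/2}w_k\mathbf 1(x\le2^{-k}).$$
Because $w_jw_k\le(w_j^2+w_k^2)/2$ and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, over any set of indices we have
$$\sum_{j,k}2^{(j+k)/2}w_jw_k\min(2^{-j},2^{-k})=\sum_{j,k}2^{-|j-k|/2}w_jw_k\le6\sum_kw_k^2.\tag{6}$$
Thus $\mathbb E[s(E)^2]\le6\|\phi\|^2$. Moreover $s(0)=o(\sqrt n)$, since $w_k\to0$.

Given $q\le1/2$, choose $k$ with $2^{-k-1}<q\vee\epsilon\le2^{-k}$. Every term of $s$ is nonincreasing, so we may discard all but the $k$-th to obtain
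$$\mathbb E[s(qE)]-\mathbb E[s(E)]\ge2^k\phi(2^{-k})\big(e^{-1/2}-e^{-1}\big)\ge\frac{\phi(q\vee\epsilon)}{9(q\vee\epsilon)}.$$
Hence $m_s\ge G_\epsilon^\phi/9$ by (2). Lemma 4 and $18\sqrt6<45$ complete the proof. ∎

**Example 6 (one score for two regimes).** Let $\phi(x)=\sqrt x/\log^r(1/x)$ with $r>1/2$, for which $\|\phi\|<\infty$. Consider two examples from Lattimore (2026).

- If a fraction $\beta$ of the $P_t$ equal $(1/2,1/2)$ and the rest are deterministic, then $O(1/\beta^2)$ tokens suffice. This is the order of Aaronson's guarantee, with no logarithm.
- If $P_t=(1-\beta,\beta)$ for all $t$, the same detector needs $O(\log^{2r}(1/\beta)/\beta)$ tokens. This approaches the power law guarantee as $r\downarrow1/2$.

The next section shows that no scheme has $g_\kappa(G_\epsilon^\phi)=O(\sqrt n)$ at the endpoint $r=1/2$.

## 4 Lower bounds

The following bounds apply to all detectors, including those that are not additive and those that use the keys of tokens that were not emitted.

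**Theorem 7.** *(a) If $d\to\infty$, then*
$$g_\star(G_\epsilon)\ge(2z-o(1))\sqrt{n\log n}\quad\text{and}\quad g_{\rm Gum}(G_\epsilon)\ge\Big(\frac{4z}{\sqrt\pi}-o(1)\Big)\sqrt{n\log n}.$$
*(b) For any vocabulary sizes, $\liminf_n g_\star(G_\epsilon^\phi)/\sqrt n\ge z\|\phi\|/2$. This includes the case $\|\phi\|=\infty$.*

A law $\xi$ on $\Delta(\Sigma)$ is *symmetric* if it is invariant under relabelling of the tokens. Draw $P\sim\xi$ independently of the key $U$, and then draw $A\sim\kappa(\cdot\mid U,P)$. Let $\mathbb Q_1$ be the law of $(U,A)$. Let $\mathbb Q_0$ be the law with the same key and an independent uniform token. Define
$$L=\frac{d\mathbb Q_1}{d\mathbb Q_0}\in[0,d],\qquad\chi^2_\kappa(\xi)=\mathbb E_{\mathbb Q_0}[(L-1)^2].$$
The *profile* of $\xi$ is the function $F(y)=\sum_{j\ge2}\mathbb P(P_{(j)}>y)$. If $P'$ is an independent copy of $P$, then
$$\|F\|_2^2=\mathbb E\sum_{j,k\ge2}\min\big(P_{(j)},P'_{(k)}\big).\tag{7}$$

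**Lemma 8.** *For every scheme and every symmetric $\xi$, we have $\chi_\kappa^2(\xi)\le\frac d{d-1}\|F\|_2^2$.*

*Proof.* By symmetry, $P$ can be generated from a sorted vector $Q$ and an independent uniform permutation $\rho$ by setting $P(\rho_j)=Q_j$. Let $S=L-1$. The pair $(U,\rho_1)$ has law $\mathbb Q_0$, so $\mathbb E[S(U,\rho_1)]=0$ and
$$\chi^2_\kappa=\mathbb E_{\mathbb Q_1}[S]=\mathbb E\sum_{j\ge2}\kappa(\rho_j\mid U,P)\big(S(U,\rho_j)-S(U,\rho_1)\big).\tag{8}$$
For $j\ge2$, a sorted vector $q$ and tokens $a\ne a'$, define
$$Z_{j,q}(u,a,a')=\mathbb E\big[\kappa(a\mid u,P)\,\big|\,Q=q,\ \rho_j=a,\ \rho_1=a'\big].$$
Let $Z$ be the average of $\sum_{j\ge2}Z_{j,q}$ over the law of $Q$. Evaluate these functions at $(U,I,I')$, where $(I,I')$ is an independent uniform pair of distinct tokens.

Each $Z_{j,q}$ takes values in $[0,1]$ and has mean $q_j$ by (1). Hence $\mathbb E[Z_{j,q}Z_{k,q'}]\le\min(q_j,q'_k)$, and (7) gives $\mathbb E[Z^2]\le\|F\|_2^2$.

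Let $R=S(U,I)-S(U,I')$. Its law is symmetric about zero, so its positive part satisfies
$$\mathbb E[R_+^2]=\frac1{2d(d-1)}\mathbb E\sum_{a,a'}\big(S(U,a)-S(U,a')\big)^2\le\frac d{d-1}\chi_\kappa^2 .$$
The right side of (8) equals $\mathbb E[ZR]$, and $Z\ge0$. By Cauchy–Schwarz,
$$\chi^2_\kappa\le\mathbb E[ZR_+]\le\|F\|_2\sqrt{\tfrac d{d-1}\chi^2_\kappa},$$
which is the claim. ∎

Our hard instances have at most two possible tokens per position. Given a random variable $B\in[0,1/2]$, let $\xi_B$ place masses $B$ and $1-B$ on an independent uniform pair of distinct tokens. Its profile is $F(y)=\mathbb P(B>y)$.

**Lemma 9.** *Under $\xi_B$, every scheme has $L=1+L^+-L^-$ for functions with $0\le L^\pm\le F(0)$. Suppose that $B\le b\le1/2$ and let $B'$ be an independent copy of $B$. Then for the Gumbel scheme,*
$$\mathbb E_{\mathbb Q_0}[(L^+)^2]\le\frac{\|F\|_2^2}{d-1}+\mathbb E[J(B,B')],\qquad\mathbb E_{\mathbb Q_0}[(L^-)^2]\le\Big(\frac1{d-1}+8b\Big)\|F\|_2^2,$$
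*and $\chi^2_{\rm Gum}(\xi_B)$ is at most the sum of these two bounds.*

*Proof.* Let $V_{ac}$ be the probability of emitting $a$ when $a$ has mass $B$ and $c$ has mass $1-B$, conditional on the key and averaged over $B$. By (1), tokens of mass zero are almost surely not emitted. So $V_{ac}\le\mathbb P(B>0)=F(0)$, and the decomposition holds with
$$L^+(U,a)=\frac1{d-1}\sum_{c\ne a}V_{ac},\qquad L^-(U,a)=\frac1{d-1}\sum_{c\ne a}V_{ca}.$$

For Gum, $V_{ac}=F(E_a/(E_a+E_c))$, and the argument of $F$ is uniform on $[0,1]$. The diagonal terms therefore contribute $\|F\|_2^2/(d-1)$ to each second moment.

Given $E_a$, the terms of each sum are independent. Their conditional means satisfy
$$\mathbb E[V_{ac}\mid E_a=x]=\mathbb E\big[e^{-x(1-B)/B}\mathbf 1(B>0)\big],\qquad\mathbb E[V_{ca}\mid E_a=x]\le2x\,\mathbb E[B].$$
Squaring and integrating against $e^{-x}dx$ gives $\mathbb E[J(B,B')]$ for the first and at most $8\,\mathbb E[B]^2$ for the second. Moreover $\mathbb E[B]^2=(\int_0^bF)^2\le b\|F\|_2^2$. The last claim holds because $L^+L^-\ge0$. ∎

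*Proof of Theorem 7.*

**Step 1: Reduction to a simple test.** Draw $P_1,\dots,P_n$ independently from a symmetric law $\xi$. Each realisation is a language model whose predictions depend only on the position. Suppose that $\sum_tG(P_t)>g$ with probability tending to one, and that $g_\kappa(G)<g$. Averaging the guarantee of Definition 1 over the realisations gives a test of $\mathbb Q_0^n$ against $\mathbb Q_1^n$ with both errors at most $\delta+o(1)$. By Lemma 12 in the appendix, this cannot happen along any subsequence if
$$\|L-1\|_\infty\to0\qquad\text{and}\qquad\limsup_n n\chi^2_\kappa(\xi)<4z^2.\tag{9}$$
Here $g$, $\kappa$ and $\xi$ may all depend on $n$.

**Step 2: An instance with equal signal at every scale.** Fix $c>0$ and put
$$\theta=\frac c{\sqrt{n\log n}},\qquad b=\frac1{\log n},\qquad\ell=\log\frac b{2\epsilon}\sim\log n .$$
Let $B$ have survival function
$$F(y)=\frac{\theta\,\mathbf 1(y<b)}{\sqrt{y\vee2\epsilon}},\qquad y\ge0.$$
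This is legitimate for large $n$, since $F(0)=O(1/\sqrt{\log n})$. By Lemma 9, the first condition in (9) holds for every scheme. Integration gives
$$\|F\|_2^2=\theta^2(1+\ell),\qquad2\,\mathbb E\sqrt B=\int_0^b\frac{F(y)}{\sqrt y}\,dy=\theta(2+\ell).\tag{10}$$
Since $B\in\{0\}\cup[2\epsilon,b]$, we have $G_\epsilon(P)=2\sqrt{B(1-B)}\le1$. By (10) and Chebyshev's inequality,
$$\frac1{\sqrt{n\log n}}\sum_{t=1}^nG_\epsilon(P_t)\to c\quad\text{in probability.}$$
Lemma 8 gives $n\chi_\kappa^2\le c^2+o(1)$ uniformly over schemes. Hence (9) holds for every $c<2z$, which proves the bound on $g_\star(G_\epsilon)$.

**Step 3: The Gumbel constant.** Keep the same instance. The function $xy/(x+y)$ vanishes on the axes and has mixed derivative $2xy/(x+y)^3$. Using $F(y)\le\theta/\sqrt y$ and the beta integral $\int_0^\infty\sqrt t\,(1+t)^{-3}dt=\pi/8$,
$$\mathbb E\Big[\frac{BB'}{B+B'}\Big]=\iint\frac{2xy\,F(x)F(y)}{(x+y)^3}\,dy\,dx\le\frac{\pi\theta}4\int\frac{F(x)}{\sqrt x}\,dx=\frac\pi4\theta^2(2+\ell),$$
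where $0/0=0$. On $[0,b]^2$ we have $J(x,y)\le(1-b)^{-1}xy/(x+y)$. Since $b\to0$ and $d\to\infty$, Lemma 9 gives $n\chi^2_{\rm Gum}\le\pi c^2/4+o(1)$. So (9) holds for every $c<4z/\sqrt\pi$, which completes (a).

**Step 4: The Kraft-type inequality.** Let $w_k=2^{k/2}\phi(2^{-k})$ and fix $m$ with $W^2=\sum_{k\le m}w_k^2>0$. For $k\le m$, let $B=2^{-k}$ with probability $z2^{k/2}w_k/(2W\sqrt n)$, and otherwise let $B=0$. Then $F(0)\to0$.

For large $n$, the sum $\sum_tG^\phi_\epsilon(P_t)$ has mean $zW\sqrt n/2$ and variance $O(\sqrt n)$. By Lemma 8, (7) and (6),
$$n\chi_\kappa^2\le2n\,\mathbb E[\min(B,B')]\le3z^2 .$$
Thus (9) holds and $\liminf_n g_\star(G_\epsilon^\phi)/\sqrt n\ge zW/2$. Letting $m\to\infty$ proves (b). ∎

## 5 Comparing Gumbel with the best scheme

Theorems 3 and 7 match for $G_\epsilon$. A ratio of $2/\sqrt\pi$ between thresholds corresponds to a ratio of $4/\pi$ between text lengths at the same average value of $G_\epsilon$. On an individual model the Gumbel scheme can lose more, and we now find the worst case for weak signals.

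Let $N_\kappa(\xi)$ be the least $n$ for which some test of $\mathbb Q_0^n$ against $\mathbb Q_1^n$ has both errors at most $\delta$. Let $N_\star(\xi)=\inf_\kappa N_\kappa(\xi)$. Both the test and the competing scheme may depend on $\xi$.

Let $\xi^{(\eta)}$ draw from $\xi$ with probability $\eta$, and otherwise put all mass on a uniform token. This describes mostly deterministic text. It also describes text in which only a fraction $\eta$ of the tokens keep their watermark. The limit $\eta\to0$ is the usual setting for Pitman efficiency.

**Theorem 10.** *Let $d\ge2$, and let $\xi$ be symmetric with nonzero profile $F$. Put $\mathcal I=\frac d{d-1}\|F\|_2^2$.*

*(a) We have $\chi^2_{\rm Gum}(\xi)\ge\mathcal I/2\ge\sup_\kappa\chi^2_\kappa(\xi)/2$, and*
$$\lim_{\eta\to0}\frac{N_{\rm Gum}(\xi^{(\eta)})}{N_\star(\xi^{(\eta)})}\le2.$$

*(b) If $\beta(P)\le b<1/2$ almost surely, then $\chi^2_{\rm DL}(\xi)\ge(1-2b)^2\mathcal I$, and*
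$$\lim_{\eta\to0}\frac{N_{\rm DL}(\xi^{(\eta)})}{N_\star(\xi^{(\eta)})}\le\frac1{(1-2b)^2}.$$

*(c) The supremum over $d$ and $\xi$ of the limit in (a) equals $2$.*

Part (b) says that a single scheme is asymptotically optimal, including the constant, in all low-entropy models at once. Part (a) rests on the following inequality, in which the terms involving a favourite pay for the subtracted $1$.

**Lemma 11.** *For all $p,q\in\Delta(\Sigma)$,*
$$\sum_{j,k\ge1}J(p_{(j)},q_{(k)})-1\ge\frac12\sum_{j,k\ge2}\min(p_{(j)},q_{(k)}).$$

*Proof.* Let $M=p_{(1)}+q_{(1)}-p_{(1)}q_{(1)}$. The function $x+y-xy$ is nondecreasing in each variable on $[0,1]^2$, so $J(p_{(j)},q_{(k)})\ge p_{(j)}q_{(k)}/M$. The products $p_{(j)}q_{(k)}$ with $j=1$ or $k=1$ add up to exactly $M$. These pairs therefore contribute at least one. For the remaining pairs use $J(x,y)\ge\min(x,y)/2$. ∎

*Proof of Theorem 10.*

**Step 1: From divergence to text length.** Replacing $\xi$ by $\xi^{(\eta)}$ multiplies $L-1$ by $\eta$, and $|L-1|\le d$ for every scheme. Apply Lemma 12 along arbitrary sequences of schemes, with $n=\lfloor v^2/(\eta^2\chi_\kappa^2(\xi))\rfloor$ and $v$ on either side of $2z$. Since a test may ignore observations, this shows that
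$$\eta^2\chi^2_\kappa(\xi)\,N_\kappa(\xi^{(\eta)})\to4z^2$$
uniformly over schemes with $\chi_\kappa^2(\xi)>0$. The other schemes have $N_\kappa=\infty$. Consequently $N_\kappa/N_\star\to\sup_{\kappa'}\chi^2_{\kappa'}(\xi)/\chi^2_\kappa(\xi)$. By Lemma 8 the numerator is at most $\mathcal I$, so for (a) and (b) it remains to bound the divergences from below.

**Step 2: From drift to divergence.** Let $\kappa\in\{{\rm Gum},{\rm DL}\}$ and let $s$ be a score with $\operatorname{Var}s(E)>0$. Consider the statistic $s(E_A)-\frac1d\sum_as(E_a)$. Under $\mathbb Q_1$ it has mean $\mathbb E[m_s(P)]$. Under $\mathbb Q_0$ it has mean zero and variance $\frac{d-1}d\operatorname{Var}s(E)$. By Cauchy–Schwarz,
$$\chi^2_\kappa(\xi)\ge\frac d{d-1}\cdot\frac{\mathbb E[m_s(P)]^2}{\operatorname{Var}s(E)}.\tag{11}$$

**Step 3: The Gumbel scheme.** Take $s(x)=\mathbb E\sum_{a:P(a)>0}e^{-x(1/P(a)-1)}$. By the proof of Lemma 2, this is the density of $X$ relative to the standard exponential law. Therefore
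$$\mathbb E[m_s(P)]=\operatorname{Var}s(E)=\mathbb E\sum_{j,k}J(P_{(j)},P'_{(k)})-1\ge\frac{\|F\|_2^2}2,$$
where the inequality uses Lemma 11 and (7). Now (11) proves (a).

**Step 4: The deadline scheme.** Take $s=F$, so that $\operatorname{Var}s(E)\le\|F\|_2^2$. The density of $Y$ is at least $e^{-b}$ on $[0,1]$, which gives $q\,\mathbb E[F(qY)]\ge e^{-b}\int_0^qF$. Also $\mathbb E[F(E)]\le\int_0^bF=\mathbb E[\beta(P)]$. Hence, by (2) and Cauchy–Schwarz,
$$\mathbb E[m_s(P)]\ge e^{-b}\|F\|_2^2-\Big(\int_0^bF\Big)^2\ge(1-2b)\|F\|_2^2 .$$
Now (11) proves (b).

**Step 5: Sharpness.** Take $\xi_B$ with $B\equiv b$, so that $\|F\|_2^2=b$. Part (b) and Lemma 9 give
$$\frac{\chi^2_{\rm DL}}{\chi^2_{\rm Gum}}\ge\frac{(1-2b)^2}{\frac1{2-b}+8b+\frac2{d-1}}.\tag{12}$$
The right side tends to $2$ as $b\to0$ and $d\to\infty$. ∎

## 6 Discussion

**Origin of the constants.** The hard instance spreads its signal evenly over about $\log n$ scales. The quantity $G_\epsilon$ adds the signals at different scales, whereas the divergence adds their squares. This produces the logarithm. The factor $4/\pi$ is the squared ratio of $\mathbb E[Y^{-1/2}]$ for a uniform finishing time, where it equals $2$, and an exponential one, where it equals $\sqrt\pi$.

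**Strong signals.** The limit $\eta\to0$ cannot be dropped from the statement about text length in Theorem 10(a). Take $B\equiv b\le1/d$. Let the key ban at most one token, each with probability $b$, and emit the rare token exactly when the favourite is banned. A banned token then never appears in watermarked text, but appears with probability $b$ at each null position. So $N_\star\le\lceil\log(1/\delta)/b\rceil$.

For the Gumbel scheme, $(\sqrt L-1)^2\le(L^+)^2/4+(L^-)^2$. Lemma 9 then gives $h=\mathbb E_{\mathbb Q_0}[(\sqrt L-1)^2]\le(1/8+o(1))b$ as $d\to\infty$. By Le Cam's inequality (Tsybakov, 2008, Section 2.4), the two errors of any test add up to at least $\frac12(1-h/2)^{2n}$. Hence $N_{\rm Gum}\ge(8-o(1))\log(1/(4\delta))/b$, a loss of nearly eight or more for small $\delta$. We have not determined the sharp constant in this regime.

**Finite texts.** We ran no experiments, and the error terms in Theorem 3(a) decay only like a power of $\log n$. The divergence bounds in Theorem 10 are non-asymptotic. For example, with $b=0.01$ and $d\ge10^4$, the ratio in (12) exceeds $1.6$. Algorithm 1 discards the signal carried by the favourite, so in practice one would use it only when $\beta(P_t)$ is small. The two schemes share a key, and switching between them according to $P_t$ preserves (1).

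## A A Gaussian limit for tests

The following is a standard instance of Le Cam's local asymptotic normality.

**Lemma 12.** *Consider a sequence of sample sizes $n$ and pairs $(\mathbb Q_0,\mathbb Q_1)$ whose likelihood ratios satisfy $\|L-1\|_\infty\to0$ and $n\,\mathbb E_{\mathbb Q_0}[(L-1)^2]\to v^2$, where $0\le v<\infty$. If $v<2z$, then no tests of $\mathbb Q_0^n$ against $\mathbb Q_1^n$ have both errors at most $\delta+o(1)$. If $v>2z$, then the likelihood ratio test eventually has both errors below $\delta$.*

*Proof.* Work under $\mathbb Q_0^n$, and let $R_t$ be the value of $L-1$ at the $t$-th observation. By the Lindeberg–Feller theorem, $\sum_tR_t$ converges in law to $\mathcal N(0,v^2)$. Also $\sum_tR_t^2\to v^2$ in probability, since its variance is at most $\|L-1\|_\infty^2\,n\,\mathbb E[R_1^2]\to0$. A Taylor expansion now shows that $\Lambda=\sum_t\log(1+R_t)$ converges in law to $\mathcal N(-v^2/2,v^2)$.

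Let $\Phi$ be the standard Gaussian distribution function. The smallest possible sum of errors is $\mathbb E[\min(1,e^\Lambda)]$, which tends to $2\Phi(-v/2)$. For $v>0$, the test $\mathbf 1(\Lambda>0)$ has errors $\mathbb P(\Lambda>0)$ and $\mathbb E[e^\Lambda\mathbf 1(\Lambda\le0)]$, and each tends to $\Phi(-v/2)$. Both claims follow because $\Phi(-z)=\delta$. ∎
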